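\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}

\title{Finite-sample and anytime-valid triple robustness\\ for principal survival causal effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials with noncompliance and a censored outcome can be summarized by survival differences within compliance strata. Under principal ignorability and monotonicity, Cheng, Liu, Wruck, Li and Li derived the efficient influence function of these effects, and an estimator that is consistent if any one of three subsets of four working models is correct. We strengthen consistency on this union of models to coverage at every sample size. We assume known bounds on the cell probabilities and hazards, and compact working models with a finite entropy integral in the supremum norm. The models may be nonparametric, and misspecified components are otherwise arbitrary. First, we give a randomized interval that is valid for every $n$. At every law in the union with positive efficient variance, it agrees to first order with the efficient Wald interval. Second, we give a band that is valid simultaneously over follow-up times, strata and sample sizes. Its half-width at time $u$ is almost surely at most $\{\sigma(u)+o(1)\}(2\log\log n/n)^{1/2}$, where $\sigma^2(u)$ is the nonparametric efficiency bound. No further subset of the four models supports shrinking valid intervals in general. The constructions are explicit but not computationally efficient.
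\end{abstract}

\section{Introduction}

\subsection{Pragmatic trials and motivating question}

The ADAPTABLE trial randomized about 15,000 patients to a high or a low dose of aspirin (Jones et al., 2021). Roughly a third of those assigned the high dose took the low one. Cheng et al.\ (2023) therefore estimated the effect of assignment on survival separately for compliers, always high-dose takers and always low-dose takers. Their analysis involves working models for assignment ($\mc M_\pi$), compliance ($\mc M_e$), censoring ($\mc M_C$) and the event time ($\mc M_T$). Their Theorem 2 gives the efficient influence function (EIF). Their Proposition 1 shows that the resulting estimator is consistent on
\[
\mc M_\cup=\mc M_{\pi+e+C}\cup\mc M_{\pi+T}\cup\mc M_{e+T},
\]
where a subscript lists the models that are correct.

Consistency leaves three practical concerns unanswered. It gives no error rate at the sample size of the trial, which matters when compliers are scarce. It gives no protection to an investigator who inspects the whole curve in several strata, or who looks at the data repeatedly. It also says nothing about the precision that remains once a model fails. We ask whether triple robustness can hold as a finite-sample coverage statement while the precision described by the EIF is retained throughout $\mc M_\cup$.

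\subsection{Related literature and our contributions}

Principal stratification is due to Frangakis and Rubin (2002). Ding and Lu (2017) developed its analysis under principal ignorability, and Jiang, Yang and Ding (2022) established triple robustness for uncensored outcomes. For survival curves without noncompliance, Westling et al.\ (2024) obtained asymptotic simultaneous bands when all nuisance estimators are consistent and satisfy product-type rate conditions. Cheng et al.\ (2023) left simultaneous bands for principal effects open.

Several methods retain asymptotic normality when a nuisance model fails. Benkeser et al.\ (2017), D\'iaz (2019) and van der Laan, Luedtke and Carone (2024) use additional regressions or calibration, under conditions on the fitted nuisance functions. Hirshberg and Wager (2021) and Gu et al.\ (2026) use balancing weights and rely on a class for the outcome regression.

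Finite-sample coverage has required that one know which component to trust. Armstrong and Koles\'ar (2021) trust an outcome class and assume Gaussian errors. Howard et al.\ (2021) and Waudby-Smith et al.\ (2024b) obtain confidence sequences from known assignment probabilities. Randomization does not suffice here, because compliance and censoring remain unknown. The confidence sequences of Waudby-Smith et al.\ (2024a) and Dalal et al.\ (2024) allow unknown nuisance functions, but their validity is asymptotic and requires rate conditions.

Under the boundedness and entropy conditions in Assumptions \ref{a:bound} and \ref{a:ent}, we obtain two finite-sample results on $\mc M_\cup$, without knowing which models are correct. Theorem \ref{t:fixed} gives a randomized interval that is valid for every $n$ and, when the efficient variance is positive, has asymptotically the efficient Wald length. Romano and Wolf (2000) achieved this combination for the mean of a bounded variable. Theorem \ref{t:band} gives a band that is valid over all times, strata and sample sizes, with a width governed by the same variance. We know of no published multiply robust procedure with either combination of properties.

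The method combines several existing ideas. We invert a test for a ratio (Fieller, 1954) and take a union over a confidence set for the nuisance functions (Berger and Boos, 1994). Nuisance values are fitted sequentially, as in Luedtke and van der Laan (2016). They are chosen by defensive forecasting (Vovk, Takemura and Shafer, 2005), whose key lemma Vovk (2007) attributes to Levin and Takemura. Kim et al.\ (2022) similarly make a predictor pass tests indexed by a class of propensity scores. The main work is to make the union over nuisance functions cost nothing to first order. For this we use statistics that are unbiased under both the true law and the forecast.

\section{Notation, estimands, and structural assumptions}

A patient has covariates $X\in\mathbb R^d$, assignment $Z\in\{0,1\}$, treatment received $S\in\{0,1\}$, event time $T$ and censoring time $C$. The last three equal the potential values $S(z),T(z),C(z)$ at $z=Z$. Fix a horizon $\tau$, and put $U=T\wedge C\wedge\tau$ and $\delta=\I(T\le C,\,T<\tau)$. We observe independent copies $O_1,O_2,\dots$ of $O=(X,V)$, where $V=(Z,S,U,\delta)$.

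The stratum $G=(S(1),S(0))$ is written $a$, $c$ or $n$ when it equals $(1,1)$, $(1,0)$ or $(0,0)$. The principal survival causal effect is
\[
\Delta_g(u)=\PP\{T(1)\ge u\mid G=g\}-\PP\{T(0)\ge u\mid G=g\},\qquad 0\le u\le\tau .
\]
We suppose that $e_g=\PP(G=g)>0$ for each $g$. The first four assumptions are those of Cheng et al.\ (2023).

\begin{assumption}[Unconfoundedness]\label{a:first}
$\{T(1),T(0),S(1),S(0)\}\perp Z\mid X$.
\end{assumption}
\begin{assumption}[Monotonicity]
$S(1)\ge S(0)$.
\end{assumption}
\begin{assumption}[Principal ignorability]
Given $X$, the law of $T(1)$ is the same in strata $a$ and $c$, and the law of $T(0)$ is the same in strata $n$ and $c$.
\end{assumption}
\begin{assumption}[Independent censoring]
$T(z)\perp C(z)\mid Z=z,S,X$.
\end{assumption}

The law of $V$ at a single covariate value is described by a \emph{nuisance value} $\eta=(\pi,p,\Gamma,\Lambda)$. Here $\pi_z$ is the probability of $Z=z$, and $p_{zs}$ is the probability of $S=s$ given $Z=z$. The functions $\Gamma_{zs}$ and $\Lambda_{zs}$ are the cumulative censoring and event hazards on $[0,\tau]$ in cell $(z,s)$. Write $Q_\eta$ for this law and for expectation over $V$ under it.

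For $K\ge4$, let $\mc H$ consist of the $\eta$ for which all $\pi_zp_{zs}\ge1/K$ and all cumulative hazards are nondecreasing, $K$-Lipschitz and zero at zero. Members of $\mc H$ need not satisfy monotonicity. Let $|\eta-\bar\eta|$ be the largest absolute difference over components and times. The set $\mc H$ is compact in this metric. The true value at $X=x$ is $\eta_0(x)$.

\begin{assumption}[Known bounds]\label{a:bound}
For a known $K$, $\eta_0(X)\in\mc H$ almost surely.
\end{assumption}

Assumption \ref{a:bound} imposes no smoothness in $x$, and it allows the proportion of compliers to be arbitrarily small.

For a pair $(z,g)$, let $s=1,z,0$ when $g=a,c,n$, respectively. We usually suppress $(z,g)$ and write $A=\I(Z=z,S=s)$, $q=\pi_zp_{zs}$, $\Lambda=\Lambda_{zs}$, $\Gamma=\Gamma_{zs}$ and $\mc S=\exp(-\Lambda)$. The principal score $e=e(p)$ is $p_{01}$, $p_{11}-p_{01}$ or $1-p_{11}$ for $g=a,c,n$. Let $c_v$ be the coefficient of $p_{v1}$ in this expression, and define
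\begin{align*}
\psi^{(2)}(\pi,p)&=e(p)+\sum_{v=0}^1c_v\,\I(Z=v)(S-p_{v1})/\pi_v,\\
H(u;\Lambda,\Gamma)&=\mc S(u)\Big[\int_0^{U\wedge u}\exp(\Lambda+\Gamma)\,d\Lambda-\delta\,\I(U<u)\exp\{\Lambda(U)+\Gamma(U)\}\Big],\\
\phi(u;\eta)&=\mc S(u)\,\psi^{(2)}(\pi,p)+(e/q)\,A\,H(u;\Lambda,\Gamma).
\end{align*}
For a quantity indexed by $(z,g)$, a superscript $\Delta$ denotes its value at $z=1$ minus its value at $z=0$. Note that $\phi(0;\eta)=\psi^{(2)}(\pi,p)$ does not depend on $z$.

We use two results of Cheng et al.\ (2023). Their Theorem 1 states that, with $e$ and $\mc S$ evaluated at $\eta_0(X)$,
\begin{equation}\label{e:id}
e_g\Delta_g(u)=\E\{e\,\mc S^\Delta(u)\},\qquad\text{where } e_g=\E(e).
\end{equation}
In particular, $\Delta_g$ is $K$-Lipschitz and $|\Delta_g|<1$. By their Theorem 2, the nonparametric EIF of $\Delta_g(u)$ is
\[
\psi_g(u)=\big[\phi^\Delta\{u;\eta_0(X)\}-\Delta_g(u)\,\phi\{0;\eta_0(X)\}\big]/e_g .
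\]
Put $\sigma_g^2(u)=\E\{\psi_g(u)^2\}$ and $\ell_n=\log\log n$, and let $\PP_n$ denote the sample average. Fix $\alpha\in(0,1)$. The symbol $\lesssim$ hides a constant that depends only on $K$, $\tau$, $\alpha$ and the working models.

\section{Finite-sample inference for principal survival causal effects}

\subsection{Working models and their confidence set}

Each working model is a set of measurable functions of $x$ for one component of $\eta$. We require every combination $\eta'(\cdot)=(\pi',p',\Gamma',\Lambda')$ of their members to take values in $\mc H$.

A \emph{specification} is a pair $h=(j,\eta')$. The label $j=1,2,3$ names the components $(\pi',p',\Gamma')$, $(\pi',\Lambda')$ or $(p',\Lambda')$, respectively. We call $h$ \emph{correct} if the named components equal the true ones almost surely. Let $\mc F$ be the set of all specifications and $\mc F_0$ the set of correct ones. Thus $\mc M_\cup$ holds exactly when $\mc F_0$ is nonempty. Equip $\mc F$ with the metric
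\[
\|h-\bar h\|=\I(j\ne\bar j)+\sup_x|\eta'(x)-\bar\eta'(x)|,
\]
and let $\mc N(\ve)\subset\mc F$ be a smallest $\ve$-net.

\begin{assumption}[Size of the working models]\label{a:ent}
$\mc F$ is compact and $\int_0^1\{\log|\mc N(\ve)|\}^{1/2}d\ve<\infty$.
\end{assumption}

Logistic and Cox models with bounded covariates, compact coefficient sets and uniformly bounded baseline hazards have $\log|\mc N(\ve)|\lesssim1/\ve$. The assumption still holds if the linear predictors range over H\"older balls of smoothness above $d/2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

To screen specifications, associate with $\pi'$, $p'$, $\Gamma'$ and $\Lambda'$ the respective residuals
\begin{gather*}
Z-\pi_1',\qquad \I(Z=z)(S-p'_{z1}),\\
\I(Z=z,S=s)\{(1-\delta)\I(U<t)-\Gamma'_{zs}(U\wedge t)\},\\
\I(Z=z,S=s)\{\delta\,\I(U<t)-\Lambda'_{zs}(U\wedge t)\},
\end{gather*}
evaluated at $X$, for all $z,s$ and rational $t\in[0,\tau]$. For each label $j$, enumerate as $m_1(O;h),m_2(O;h),\dots$ all products of a residual of a named component with the indicator that $X$ lies in a box with rational corners. Put $B=10K\exp(K\tau)$ and
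\[
\mc F_n=\Big\{h\in\mc F:\ \max_{l\le n}|\PP_nm_l(O;h)|\le B\{2\log(8n^3/\alpha)/n\}^{1/2}\Big\},\qquad n\ge1.
\]

\subsection{Identification formulas that hold under two laws}

Let $\eta\in\mc H$ be a forecast of $\eta_0(x)$. Let primes denote quantities computed from the specification $h$ at $x$. Define
\[
W(u;\eta,h)=
\begin{cases}
\mc S(u)\,\psi^{(2)}(\pi',p)+(e'/q')\,A\,H(u;\Lambda,\Gamma'),& j=1,\\
\mc S'(u)\,\psi^{(2)}(\pi',p)+(e/q)\,A\,H(u;\Lambda',\Gamma),& j=2,\\
\mc S'(u)\,\psi^{(2)}(\pi,p')+(e/q)\,A\,H(u;\Lambda',\Gamma),& j=3.
\end{cases}
\]

\begin{theorem}[Unbiasedness under two laws]\label{t:bridge}
Under Assumptions \ref{a:first}--\ref{a:ent}, the following hold for all $x$ outside one null set, all $\eta\in\mc H$ and all $u\le\tau$.
\begin{itemize}
\item[(i)] For every $h\in\mc F$, $Q_\eta W(u;\eta,h)=Q_\eta\phi(u;\eta)=e\,\mc S(u)$.
\item[(ii)] For every $h\in\mc F_0$, $Q_{\eta_0(x)}W(u;\eta,h)=Q_{\eta_0(x)}\phi\{u;\eta_0(x)\}$. Moreover,
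\[
|W(u;\eta,h)-\phi\{u;\eta_0(x)\}|\lesssim|\eta-\eta_0(x)|\quad\text{for every value of }V.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix A, and part (i) holds at every $x$. Part (ii) will give coverage, however poor the forecasts are. Part (i) will give precision. It says that
\[
\chi(u;\eta,h)=\phi(u;\eta)-W(u;\eta,h)
\]
is a fair bet under the forecast. A forecaster can then keep the cumulative sums of these bets small for all $h$ at once.

\subsection{Multiply robust estimation by defensive forecasting}

Let $\Phi(V)\in\mathbb R^4\times L^2[0,\tau]^8$ collect the indicators $\I(Z=z,S=s)$ and the functions $t\mapsto\I(Z=z,S=s,\delta=v,U<t)$, for $z,s,v\in\{0,1\}$. Put $\mu(\eta)=Q_\eta\Phi$. Fix a dense sequence $\mc H^*$ in $\mc H$. Enumerate as $\eta^{(1)},\eta^{(2)},\dots$ the $\mc H^*$-valued step functions on finite partitions of $\mathbb R^d$ generated by boxes with rational corners.

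Let $\mc U_k$ be the multiples of $\tau4^{-k}$ in $[0,\tau]$, and let $[u]_k$ be $u$ rounded down to $\mc U_k$. Put $\mc N_k=\mc N(2^{-k})$ and $a_k=(1+k+\log|\mc N_k|)^{1/2}$.

Patients are processed in blocks $I_r=\{2^r,\dots,2^{r+1}-1\}$, $r\ge0$, of size $N=2^r$. Put $\kappa_r=\{\log(r+3)\}^{1/2}$. Block $r$ uses the following finite family of bets $\beta(O;\eta)$, with weights $w_\beta$.
\begin{itemize}
\item[(a)] At each level $k=0,\dots,r$, take
\[
\pm\lambda\,\chi(u;\eta,h)\qquad\text{and, if }k\ge1,\qquad\pm\lambda\{\chi(u;\eta,h)-\chi(\bar u;\eta,\bar h)\}.
\]
Here $h\in\mc N_k$, $\bar h\in\mc N_{k-1}$, $u,\bar u\in\mc U_k$, the pair $(z,g)$ is arbitrary, and $\lambda=\kappa2^ka_kN^{-1/2}$ with $\kappa\in\{1,\kappa_r\}$. The bets at level $k$ share the weight $2^{-k-2}$ equally.
\item[(b)] For $l=1,\dots,r$, take $N^{-1/2}\langle\mu\{\eta^{(l)}(X)\}-\mu(\eta),\,\Phi(V)-\mu(\eta)\rangle$, with weight $2^{-l-1}$.
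\end{itemize}
Every bet has mean zero under $Q_\eta$, and the weights sum to at most one. Given forecasts $\wh\eta_m$, write $\beta_m=\beta(O_m;\wh\eta_m)$ and
\[
\Pi^r_i=\sum_\beta w_\beta\prod_{m\in I_r,\ m\le i}\exp\big(\beta_m-\beta_m^2-Q_{\wh\eta_m}\beta_m^2\big).
\]
For $i\in I_r$, define $\wh\eta_i$ as the first member of $\mc H^*$ for which
\begin{equation}\label{e:rule}
\sup_{\bar\eta\in\mc H}Q_{\bar\eta}\Pi^r_i\le(1+1/N)\,\Pi^r_{i-1},
\end{equation}
where $Q_{\bar\eta}$ integrates over $V_i$ only. Appendix B.1 shows that such a member exists. It depends only on $O_1,\dots,O_{i-1}$ and $X_i$.

Write $\wh\phi_i(u)$ and $W_i(u;h)$ for $\phi$ and $W$ evaluated at $O_i$ and $\wh\eta_i$. Our estimator is
\[
\wh\Delta_{n,g}(u)=\sum_{i\le n}\wh\phi_i^\Delta(u)\Big/\sum_{i\le n}\wh\phi_i(0),
\]
taken to be zero if the denominator vanishes. It uses the estimating function of Cheng et al.\ (2023) with different nuisance values.

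\begin{proposition}[Expansion on the union model]\label{p:exp}
Under Assumptions \ref{a:first}--\ref{a:ent}, at every law in $\mc M_\cup$ and for each $g$,
\[
\sup_{u\le\tau}\big|\wh\Delta_{n,g}(u)-\Delta_g(u)-\PP_n\psi_g(u)\big|
\]
is $o_P(n^{-1/2})$, and is $o\{(\ell_n/n)^{1/2}\}$ almost surely. The estimator is almost surely consistent, uniformly in $u$.
\end{proposition}

\subsection{Intervals that are valid at every sample size}

For a candidate effect $\theta\in[-1,1]$, define
\[
D_i(u;\theta,h)=W_i^\Delta(u;h)-\theta\,W_i(0;h).
\]
We have $|D_i|\le B/2$ by Lemma \ref{l:lip}. By Theorem \ref{t:bridge} and \eqref{e:id},
\begin{equation}\label{e:md}
\E\big[D_i\{u;\Delta_g(u),h_0\}\mid O_1,\dots,O_{i-1}\big]=0\qquad\text{for every }h_0\in\mc F_0 .
\end{equation}

Fix $n$, $g$ and $u$. The first $n_0=\lceil n^{1/2}\rceil$ patients set a variance budget
\[
\bar v=B^2+\frac n{n_0}\sum_{i\le n_0}\big\{\wh\phi_i^\Delta(u)-\wh\Delta_{n_0,g}(u)\wh\phi_i(0)\big\}^2,\qquad \ve_n=(B^2/\bar v)^{1/8}.
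\]
For each $(\theta,h)$, put $v_m=\sum_{n_0<i\le m}D_i^2$. Let $m^*$ be the first $m\ge n_0$ at which $m=n$ or $v_m>\bar v-B^2$, so that $v_{m^*}\le\bar v$. Draw one standard normal variable $\zeta$ independently of the data, and set
\[
\mc T(\theta,h)=\bar v^{-1/2}\Big\{\sum_{n_0<i\le m^*}D_i+(\bar v-v_{m^*})^{1/2}\zeta\Big\}.
\]
Define $z(a)$ by $\PP\{|\zeta|>z(a)\}=a$, with $z(a)=\infty$ for $a\le0$. Let $\mc I_n$ be the convex hull of
\[
\big\{\theta\in[-1,1]:\ |\mc T(\theta,h)|\le z(\alpha-\alpha/n-\ve_n)+6\ve_n\ \text{ for some }h\in\mc F_n\big\}.
\]

\begin{theorem}[Finite-sample triple robustness]\label{t:fixed}
Under Assumptions \ref{a:first}--\ref{a:ent}, the following hold at every law in $\mc M_\cup$.
\begin{itemize}
\item[(i)] $\PP\{\Delta_g(u)\in\mc I_n\}\ge1-\alpha$ for every $n$.
\item[(ii)] If $\sigma_g(u)>0$, the endpoints of $\mc I_n$ are $\wh\Delta_{n,g}(u)\pm z(\alpha)\sigma_g(u)n^{-1/2}+o_P(n^{-1/2})$.
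\end{itemize}
\end{theorem}

Together with Proposition \ref{p:exp}, part (ii) shows that $\mc I_n$ agrees to first order with the Wald interval obtained by inserting the true nuisance functions into the EIF. This remains so when two of the four models are wrong, provided the other two form one of the pairs in $\mc M_\cup$.

\subsection{Bands that are valid under continuous monitoring}

For a sequence $y_i\in[-1,1]$, define
\[
L_n(y)=\int\prod_{i\le n}(1+\lambda y_i)\,\nu(d\lambda),\qquad
\nu(d\lambda)=\frac{\I\{\log\log(1/|\lambda|)\ge1\}\,d\lambda}{2|\lambda|\log(1/|\lambda|)\{\log\log(1/|\lambda|)\}^2},\quad |\lambda|<1 .
\]
The probability measure $\nu$ is due to Robbins (1970); Orabona and Jun (2024) use such mixtures with products of this form. Put $\alpha_k=\alpha/(48\cdot8^k)$. For a curve $\theta(\cdot)$, abbreviate $D_i\{u;\theta(u),h\}$ to $D_i(u)$.

Let $\mc C_{n,g}$ consist of the $K$-Lipschitz curves $\theta:[0,\tau]\to[-1,1]$ for which some $h\in\mc F_n$ satisfies
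\begin{equation}\label{e:band}
L_n\{D(u)/B\}\le1/\alpha_k\quad(k\ge0),\qquad
L_n\big[\{D(u)-D([u]_{k-1})\}/B\big]\le1/\alpha_k\quad(k\ge1),
\end{equation}
for all $k$ and all $u\in\mc U_k$. The band is the pointwise envelope of $\mc C_{n,g}$. Suprema of nonnegative quantities over an empty set are zero.

\begin{theorem}[Anytime-valid triple robustness]\label{t:band}
Under Assumptions \ref{a:first}--\ref{a:ent}, the following hold at every law in $\mc M_\cup$.
\begin{itemize}
\item[(i)] $\PP(\Delta_g\in\mc C_{n,g}\text{ for all sample sizes }n\text{ and all three strata }g)\ge1-\alpha$.
\item[(ii)] For every $n\ge3$, with a constant that does not depend on the law,
\[
\E\sup_{\theta\in\mc C_{n,g}}\sup_{u\le\tau}|\theta(u)-\Delta_g(u)|\lesssim e_g^{-1}(\ell_n/n)^{1/2}.
\]
\item[(iii)] Almost surely, with an $o(1)$ term that is uniform in $u\le\tau$,
\[
\sup_{\theta\in\mc C_{n,g}}|\theta(u)-\wh\Delta_{n,g}(u)|\le\{\sigma_g(u)+o(1)\}(2\ell_n/n)^{1/2}.
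\]
\end{itemize}
\end{theorem}

Theorems \ref{t:fixed} and \ref{t:band} are proved in Appendix C.

\begin{remark}[The constant]
By Proposition \ref{p:exp} and the law of the iterated logarithm,
\[
\limsup_n(2\ell_n/n)^{-1/2}|\wh\Delta_{n,g}(u)-\Delta_g(u)|=\sigma_g(u)\quad\text{almost surely}.
\]
Intervals around $\wh\Delta_{n,g}(u)$ with a smaller constant would therefore miss the truth infinitely often, even at a single $u$.
\end{remark}

\begin{remark}[Randomized trials and weak compliance]
In a randomized trial, $\mc M_\pi$ can be the known assignment probability. Both theorems then hold if the event model is correct, or if the compliance and censoring models are both correct. Coverage requires no lower bound on $e_c$. By Theorem \ref{t:band}(ii), the complier band shrinks along any sequence of laws with $ne_c^2/\ell_n\to\infty$.
\end{remark}

\begin{remark}[Dependent observations]
The coverage proofs use only martingale properties. They remain valid if the conditional laws of $O_i$ given the past satisfy Assumptions \ref{a:first}--\ref{a:bound}, share one correct specification, and have the same effects $\Delta_g$. For example, under $\mc M_{e+T}$ with a fixed covariate law, assignment and censoring may adapt to earlier outcomes in unknown ways.
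\end{remark}

\section{Limits of robustness to model misspecification}

A subset of the four models that contains none of the three subsets in $\mc M_\cup$ lies within one of
\begin{equation}\label{e:pairs}
\{C,T\},\qquad\{e,C\},\qquad\{\pi,e\},\qquad\{\pi,C\}.
\end{equation}
Even exact knowledge of such a pair is insufficient. The proof in Appendix D uses the mixture argument of Robins and Ritov (1997).

\begin{proposition}[No further subset]\label{p:low}
Let $K\ge7$ and $\alpha<1/2$. For each $g$ and each pair in \eqref{e:pairs}, there are a constant $c>0$ and a law $\bar P$ satisfying Assumptions \ref{a:first}--\ref{a:bound} with the following property. Suppose an interval based on $n$ observations covers $\Delta_g(\tau)$ with probability at least $1-\alpha$ under every law that satisfies these assumptions and shares that pair of components with $\bar P$. Then its length is at least $c$ with $\bar P$-probability at least $1-2\alpha$, whatever the value of $n$.
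\end{proposition}

\section{Discussion}

Under known bounds and an entropy condition, the union of models that gives consistency also gives finite-sample and anytime-valid inference, with widths governed by the nonparametric efficient variance. These two conditions are additional to the structural assumptions of Cheng et al.\ (2023). They exclude unbounded hazards and empty cells, and hence one-sided noncompliance.

The results have other limits. The forecasts require large nets and an approximate fixed point for each patient. The constants are conservative, and $\mc I_n$ will be uninformative unless $n$ is very large. We therefore report no numerical study. Theorems \ref{t:fixed}(ii) and \ref{t:band}(iii) hold at each fixed law, whereas coverage and Theorem \ref{t:band}(ii) are uniform over $\mc M_\cup$. Parametric working models may permit intervals shorter than the nonparametric benchmark. Finally, a patient enters the analysis only when $(U,\delta)$ is known. Monitoring with partial follow-up remains to be studied.

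\appendix

\section{Proof of Theorem \ref{t:bridge}}

\begin{lemma}\label{l:lip}
We have $|W|\le2K\exp(K\tau)$ and $|W(0;\eta,h)|\le K$. For $\bar u\le u$,
\[
|W(u;\eta,h)-W(\bar u;\bar\eta,\bar h)|\lesssim|\eta-\bar\eta|+\|h-\bar h\|+(u-\bar u)+\I(\bar u\le U<u).
\]
The same bounds hold for $\phi$. Under each $Q_\eta$, $U$ has density at most $2K$ on $[0,\tau)$.
\end{lemma}

\begin{proof}
Since $\pi_v\ge2/K$, we have $|\psi^{(2)}|\le1+K/2\le K$. Also $|e/q|\le K$, and $H$ is a difference of two terms in $[0,\exp(K\tau)]$. This gives the first bounds.

Every ingredient of $W$ other than the integral in $H$ is plainly Lipschitz in the nuisance values. For the integral, put $f=\exp(\Lambda+\Gamma)$ and $\bar f=\exp(\bar\Lambda+\bar\Gamma)$. Integration by parts gives
\[
\int_0^tf\,d\Lambda-\int_0^t\bar f\,d\bar\Lambda
=\int_0^t(f-\bar f)\,d\Lambda+\bar f(t)(\Lambda-\bar\Lambda)(t)-\int_0^t(\Lambda-\bar\Lambda)\,d\bar f .
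\]
Each term is controlled by the supremum distance, because $\bar f$ is bounded and monotone. A change of label is covered by boundedness. The dependence on $u$ is Lipschitz except through $\I(U<u)$. The density bound holds because each of the two hazards is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bridge}]
Let $\eta^\circ\in\mc H$. Direct calculation gives
\[
Q_{\eta^\circ}\psi^{(2)}(\pi,p)=e(p^\circ)+\sum_vc_v(\pi_v^\circ/\pi_v-1)(p^\circ_{v1}-p_{v1}).
\]
This equals $e(p^\circ)$ if $\pi=\pi^\circ$ or $p=p^\circ$. Given $A=1$, the probability of being at risk is $\exp(-\Lambda^\circ-\Gamma^\circ)$. Hence
\[
Q_{\eta^\circ}\{H(u;\Lambda,\Gamma)\mid A=1\}=\mc S(u)\int_0^u\exp(\Gamma-\Gamma^\circ)\,d\exp(\Lambda-\Lambda^\circ).
\]
This equals zero if $\Lambda=\Lambda^\circ$, and equals $\mc S^\circ(u)-\mc S(u)$ if $\Gamma=\Gamma^\circ$.

Take $\eta^\circ=\eta$. The mean of $\phi$, and of $W$ for $j=1$, is $e\mc S$. For $j=2,3$, the mean of $W$ is $\mc S'e+e(\mc S-\mc S')=e\mc S$. This proves (i).

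Now take $\eta^\circ=\eta_0(x)$, and suppose the named components of $h$ are right at $x$. For $j=1$, the mean of $W$ is $\mc Se^\circ+e^\circ(\mc S^\circ-\mc S)=e^\circ\mc S^\circ$. For $j=2,3$, it is $\mc S^\circ e^\circ+0$. Only named components of $h$ enter $W$, so $W(u;\eta^\circ,h)=\phi(u;\eta^\circ)$. Lemma \ref{l:lip} then gives the inequality in (ii). One null set serves for a countable dense subset of $\mc F_0$, and hence, by uniform limits, for all of $\mc F_0$.
\end{proof}

\section{Properties of the forecasts}

In Appendices B and C we fix a law in $\mc M_\cup$ and some $h_0\in\mc F_0$. Expectations of suprema are outer expectations where necessary. We use Ville's inequality: a nonnegative supermartingale that starts at or below one ever exceeds $1/a$ with probability at most $a$.

\subsection{Existence and the basic inequality}

If $\eta_m\to\eta$, integration by parts shows that the subdistribution functions of $V$ converge, as do the atoms at $\tau$. The densities on $[0,\tau)$ are uniformly bounded. Hence $Q_{\eta_m}f\to Q_\eta f$ for every bounded measurable $f$.

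Subdistribution functions determine the hazards. Thus $\mu$ is continuous and injective, and is a homeomorphism onto the compact set $\mu(\mc H)$. This set is convex. Indeed, the cell probabilities and hazards of a mixture of $Q_\eta$ and $Q_{\bar\eta}$ are weighted averages of those of the two laws, so the mixture again corresponds to a member of $\mc H$.

For all real $y$,
\[
\exp(y-y^2)\le1+y+y^2 ,
\]
a cruder form of an inequality of Delyon (2009). For $y\ge-1/2$, the left side is at most $1+y$. For $y<-1/2$, it is below $3/4$, the minimum of the right side. Consequently, any bounded mean-zero variable $\beta$ satisfies
\begin{equation}\label{e:super}
\E\exp(\beta-\beta^2-\E\beta^2)\le1 .
\end{equation}

The inequality of Fan (1972) states the following. Let $\mc K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f$ on $\mc K^2$ be lower semicontinuous in its first argument and concave in its second, with $f(y,y)\le0$ for all $y$. Then some $y^*$ satisfies $\sup_yf(y^*,y)\le0$.

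Apply this on $\mu(\mc H)$ to $f(\eta,\bar\eta)=Q_{\bar\eta}\Pi_i^r-\Pi_{i-1}^r$, with $\Pi_i^r$ computed at $\wh\eta_i=\eta$. This function is jointly continuous by Lemma \ref{l:lip} and the preceding remarks. It is affine in $\mu(\bar\eta)$, and it is nonpositive on the diagonal by \eqref{e:super}. So \eqref{e:rule} holds on a nonempty open set, which meets $\mc H^*$. The selection is measurable, because the supremum can be taken over $\mc H^*$.

Since $\eta_0(X_i)\in\mc H$, the process $(1+1/N)^{-(i-2^r+1)}\Pi_i^r$ is a supermartingale under the true law. Put $Y_r=\log^+\max_{i\in I_r}\Pi_i^r$. Ville's inequality gives $\PP(Y_r>1+y)\le\exp(-y)$. Therefore
\begin{equation}\label{e:Y}
\E Y_r\le2,\qquad Y_r\le3\kappa_r^2\ \text{ for all large }r\text{, almost surely}.
\end{equation}
Each summand of $\Pi_i^r$ is at most $\exp(Y_r)$. So for every bet and every $m\in I_r$,
\begin{equation}\label{e:basic}
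\sum_{i\in I_r,\,i\le m}\beta_i\le\sum_{i\in I_r}(\beta_i^2+Q_{\wh\eta_i}\beta_i^2)+Y_r+\log(1/w_\beta).
\end{equation}

\subsection{Consistency}

\begin{lemma}\label{l:cons}
We have $\PP(h_0\notin\mc F_n)\le\alpha/(4n^2)$. Almost surely,
\[
\sup_{h\in\mc F_n}\operatorname{dist}(h,\mc F_0)\to0,\qquad
\rho_r:=2^{-r}\sum_{i\in I_r}|\wh\eta_i-\eta_0(X_i)|^2\to0 .
\]
\end{lemma}

\begin{proof}
All the means $\E m_l(O;h)$ vanish exactly when $h$ is correct. For example, the event residuals have conditional mean $\pi_zp_{zs}\int_0^t\exp(-\Lambda-\Gamma)\,d(\Lambda-\Lambda')$, with unprimed quantities at their true values. This vanishes for all rational $t$ exactly when $\Lambda'=\Lambda$. Since $|m_l|\le B$, the Azuma--Hoeffding inequality and a union bound over $l\le n$ give the probability bound.

Each $m_l$ is Lipschitz in $h$, and $\mc F$ is compact. So the strong law holds uniformly in $h$ for each $l$. Every limit point of specifications $h_n\in\mc F_n$ thus has all means zero and is correct. Compactness gives the first limit.

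Fix $l$, and let $y_i$ be $N^{1/2}$ times the $l$th bet of type (b). The $y_i$ are uniformly bounded. By \eqref{e:Y} and \eqref{e:basic}, $\limsup_rN^{-1}\sum_{I_r}y_i\le0$ almost surely. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, the same holds with $y_i$ replaced by $Q_{\eta_0(X_i)}y_i$. Writing $\mu_i=\mu\{\eta_0(X_i)\}$, we have
\[
\|\mu_i-\mu(\wh\eta_i)\|^2-Q_{\eta_0(X_i)}y_i\lesssim\|\mu\{\eta^{(l)}(X_i)\}-\mu_i\| .
\]
The strong law gives
\[
\limsup_rN^{-1}\sum_{I_r}\|\mu_i-\mu(\wh\eta_i)\|^2\lesssim\E\|\mu\{\eta^{(l)}(X)\}-\mu\{\eta_0(X)\}\| .
\]
The infimum of the right side over $l$ is zero, by density of the step functions. Uniform continuity of $\mu^{-1}$ now yields $\rho_r\to0$.
\end{proof}

\subsection{Uniform approximation}

We first control clustering of the observed times. For a fixed set $I$ of $N$ patients, let $b$ be the largest integer with $4^b\le N^{3/4}$. Let $M(I)$ be the largest number of their $U_i$ in a half-open cell of $\mc U_b$, divided by $N4^{-b}$. Each count is binomial with mean at most $2K\tau N4^{-b}$, and $N^{1/4}\le N4^{-b}<4N^{1/4}$. Chernoff's bound gives
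\[
\PP\{M(I)>4K\tau+y\}\le N\exp(-yN^{1/4}).
\]
Thus $\E M(I)\lesssim1$. Also $M(I)\le4K\tau+1$ eventually, almost surely, along both $I=I_r$ and $I=\{1,\dots,n\}$. For every $u$ and $1\le l\le b$,
\begin{equation}\label{e:count}
\begin{split}
\#\{i\in I:[u]_{l-1}\le U_i<[u]_l\}&\le4^{1-l}NM(I),\\
\#\{i\in I:[u]_b\le U_i<u\}&\le4N^{1/4}M(I).
\end{split}
\end{equation}

Write $\phi_i^0(u)$ for $\phi\{u;\eta_0(X_i)\}$ evaluated at $O_i$. For $\mc G\subset\mc F$, let $R_n(\mc G)$ be the supremum of
\[
\Big|\sum_{i\le m}\{W_i(u;h)-\phi_i^0(u)\}\Big|\quad\text{and}\quad\Big|\sum_{i\le m}\{\wh\phi_i(u)-\phi_i^0(u)\}\Big|
\]
over $m\le n$, $u\le\tau$, $h\in\mc G$ and $(z,g)$. Let $R_n^0$ be the corresponding supremum for the summands $\phi_i^0(u)-\E\phi_i^0(u)$.

\begin{lemma}\label{l:main}
\leavevmode
\begin{itemize}
\item[(a)] $R_n(\mc F_n)$ is $o_P(n^{1/2})$, and is $o\{(n\ell_n)^{1/2}\}$ almost surely.
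\item[(b)] $\E R_n(\mc F)+\E R_n^0\lesssim n^{1/2}$, and $R_n^0=O\{(n\ell_n)^{1/2}\}$ almost surely.
\item[(c)] Almost surely, $n^{-1}\sum_{i\le n}\{W_i(u;h)-\phi_i^0(u)\}^2\to0$ uniformly over $u\le\tau$ and $h\in\mc F_n$. The same holds with $\wh\phi_i$ in place of $W_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (c) follows from Theorem \ref{t:bridge}(ii) and Lemmas \ref{l:lip} and \ref{l:cons}.

For the rest, put $\omega_k=\sum_{l\ge k}2^{-l}a_l$. It is finite and tends to zero by Assumption \ref{a:ent}. Let $\mc G_0=\mc F$ and, for $k\ge1$, let $\mc G_k=\{h:\operatorname{dist}(h,\mc F_0)\le2^{-k}\}$.

\emph{Step 1: one block.} Fix $r\ge k$, $h\in\mc G_k$ and $u$, and write $M=M(I_r)$. Let $h_l$ be a nearest point to $h$ in $\mc N_l$, and put $\chi_{i,l}=\chi([u]_{l\wedge b};\wh\eta_i,h_l)$. Decompose
\[
\chi(u;\wh\eta_i,h)=\chi_{i,k}+\sum_{l=k+1}^r(\chi_{i,l}-\chi_{i,l-1})+\{\chi(u;\wh\eta_i,h)-\chi_{i,r}\}.
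\]
For a sequence $y_i$, put $[y]=\sum_{I_r}(y_i^2+Q_{\wh\eta_i}y_i^2)$. Theorem \ref{t:bridge}(ii), Lemma \ref{l:lip} and \eqref{e:count} give
\[
[\chi_{\cdot,k}]\lesssim N(4^{-k}+\rho_r),\qquad[\chi_{\cdot,l}-\chi_{\cdot,l-1}]\lesssim N4^{-l}(1+M).
\]
For $l>b$ the two time arguments coincide, so no count is needed. The absolute values of the last term in the decomposition have a sum $\lesssim(1+M)N^{1/4}$.

Bets at level $l$ have $\log(1/w_\beta)\lesssim a_l^2$. For each of the other terms $y$, inequality \eqref{e:basic} therefore bounds the absolute partial sums by a constant times $\lambda[y]+(Y_r+a_l^2)/\lambda$, where $\lambda=\kappa2^la_lN^{-1/2}$. Adding over levels, we obtain for both $\kappa=1$ and $\kappa=\kappa_r$,
\begin{equation}\label{e:chain}
\begin{split}
\sup_{h\in\mc G_k,\,u,\,m}\Big|\sum_{i\in I_r,\,i\le m}\chi(u;\wh\eta_i,h)\Big|
\lesssim{}&\kappa N^{1/2}\big\{2^ka_k\rho_r+(1+M+Y_r/\kappa^2)\,\omega_k\big\}\\
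&+(1+M)N^{1/4}.
\end{split}
\end{equation}

\emph{Step 2: the martingale terms.} Let $\xi_i(u)=W_i(u;h_0)-\phi_i^0(u)$. By Theorem \ref{t:bridge}(ii), it has mean zero under $Q_{\eta_0(X_i)}$ and satisfies $|\xi_i(u)|\lesssim|\wh\eta_i-\eta_0(X_i)|$. It has the same modulus in $u$ as $\chi$.

Form the bets of type (a) from $\xi_i$ in place of $\chi$. Form their mixture with $Q_{\eta_0(X_i)}$ in place of $Q_{\wh\eta_i}$. By \eqref{e:super}, this mixture is a supermartingale, so \eqref{e:Y} and \eqref{e:basic} hold for it with its own $Y_r$. Step 1 then gives \eqref{e:chain} for $\xi_i$. The same argument, with $k=0$ and unconditional second moments, gives \eqref{e:chain} for $\phi_i^0-\E\phi_i^0$.

\emph{Step 3: adding the blocks.} We have
\[
\wh\phi_i-\phi_i^0=\chi(\cdot\,;\wh\eta_i,h_0)+\xi_i,\qquad W_i(\cdot\,;h)-\phi_i^0=\wh\phi_i-\phi_i^0-\chi(\cdot\,;\wh\eta_i,h).
\]
Over $r\le\log_2n$, the numbers $2^{r/2}$ have a sum $\lesssim n^{1/2}$, and the numbers $\kappa_r2^{r/2}$ have a sum $\lesssim(n\ell_n)^{1/2}$. Taking $k=0$ proves (b), with $\kappa=1$ for the expectations and $\kappa=\kappa_r$ for the almost sure bound.

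Now fix $k$. The blocks with $r<k$ contribute a bounded amount. Also $\rho_r\to0$ almost surely and, being bounded, in mean. The two choices of $\kappa$ therefore give
\[
\limsup_nn^{-1/2}\E R_n(\mc G_k)\lesssim\omega_k,\qquad
\limsup_n(n\ell_n)^{-1/2}R_n(\mc G_k)\lesssim\omega_k\ \text{ almost surely}.
\]
By Lemma \ref{l:cons}, $\mc F_n\subset\mc G_k$ eventually, almost surely. Letting $k\to\infty$ proves (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exp}]
Lemma \ref{l:main} gives $n^{-1}\sum_{i\le n}\wh\phi_i(0)\to e_g$ almost surely. Uniformly in $u$,
\[
\wh\Delta_{n,g}(u)-\Delta_g(u)=\frac{ne_g\PP_n\psi_g(u)+O\{R_n(\mc F_n)\}}{\sum_{i\le n}\wh\phi_i(0)},\qquad
ne_g|\PP_n\psi_g(u)|\le3R_n^0 .
\]
The claims follow from Lemma \ref{l:main}(a) and (b).
\end{proof}

\section{Proofs of Theorems \ref{t:fixed} and \ref{t:band}}

\subsection{Proof of Theorem \ref{t:fixed}}

\emph{Part (i).} We use Lindeberg's method with the observed quadratic variation. Stopping a martingale and completing its variance is a standard device; see Bolthausen (1982).

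Condition on the first $n_0$ patients, and write $\ve=\ve_n$. At $(\theta,h)=(\Delta_g(u),h_0)$, the variables $y_i=\bar v^{-1/2}D_i\,\I(i\le m^*)$, $i>n_0$, are martingale differences by \eqref{e:md}. They satisfy $|y_i|\le\ve^4$ and $\sum y_i^2\le1$.

Let $f$ have bounded derivatives up to order two, with $f''$ Lipschitz of constant $b_3$. Put $F(x,v)=\E f\{x+(1-v)^{1/2}\zeta\}$. For fixed $x,v,y$ with $v+y^2\le1$, let $\tilde f(t)=F(x+t,v+y^2)$. Then
\[
F(x+y,v+y^2)=\tilde f(y),\qquad F(x,v)=\E\tilde f(y\zeta),\qquad\partial_xF(x,v)=\E\tilde f'(y\zeta).
\]
Expanding each of these at zero, the quadratic terms cancel and
\[
|F(x+y,v+y^2)-F(x,v)-y\,\partial_xF(x,v)|\le\Big(\frac16+\frac{\E|\zeta|^3}6+\frac12\Big)b_3|y|^3\le b_3|y|^3 .
\]
Sum this along the partial sums of $(y_i,y_i^2)$. The linear terms have mean zero, so $|\E f(\mc T)-\E f(\zeta)|\le b_3\ve^4$.

For $t\ge0$, take $f$ to be the indicator of $\{|x|>t+3\ve\}$ convolved three times with the uniform density on $[-\ve,\ve]$. Then $\I(|x|>t+6\ve)\le f(x)\le\I(|x|>t)$ and $b_3\le4/(2\ve)^3$. Hence
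\[
\PP(|\mc T|>t+6\ve)\le\PP(|\zeta|>t)+\ve .
\]
The pair $(\Delta_g(u),h_0)$ thus exceeds the critical value with probability at most $\alpha-\alpha/n$. This is trivial if the critical value is infinite. Adding $\PP(h_0\notin\mc F_n)\le\alpha/n$ proves (i).

\emph{Part (ii).} Write $\Delta=\Delta_g(u)$ and $\sigma=\sigma_g(u)$, and let $\psi_i$ be $\psi_g(u)$ evaluated at $O_i$. Lemma \ref{l:main}(c) and Proposition \ref{p:exp} give $\bar v/n\to e_g^2\sigma^2>0$. So the critical value tends to $z(\alpha)$. By Lemma \ref{l:main}(a), uniformly in $m\le n$, $|\theta|\le1$ and $h\in\mc F_n$,
\begin{equation}\label{e:lin}
\sum_{n_0<i\le m}D_i=e_g\sum_{n_0<i\le m}\psi_i+(\Delta-\theta)\sum_{n_0<i\le m}\phi_i^0(0)+o_P(n^{1/2}).
\end{equation}
By Lemma \ref{l:main}(b), this equals $(m-n_0)e_g(\Delta-\theta)+O_P(n^{1/2})$. Since $|D_i|\le B$, we have $m^*-n_0\ge\min(n-n_0,\ \bar v/B^2-1)$, which is of order $n$. All accepted $\theta$ therefore lie within $O_P(n^{-1/2})$ of $\Delta$.

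Restrict to $|\theta-\Delta|\le n^{-1/4}$ and $h\in\mc F_n$. By Lemma \ref{l:main}(c), $n^{-1}\sum_{i\le n}(D_i-e_g\psi_i)^2\to0$ uniformly. The strong law then gives $\max_{n_0\le m\le n}|v_m-me_g^2\sigma^2|/n\to0$ uniformly. Hence $m^*/n\to1$ and $v_{m^*}/\bar v\to1$ uniformly.

The partial sum process of the $\psi_i$ is asymptotically equicontinuous by Donsker's theorem. So \eqref{e:lin} yields, uniformly,
\[
\mc T(\theta,h)=n^{1/2}\sigma^{-1}\big[\PP_n\psi_g(u)+\{1+o_P(1)\}(\Delta-\theta)\big]+o_P(1).
\]
Finally, $|\Delta|<1$, and $\mc F_n$ is nonempty with probability tending to one. Proposition \ref{p:exp} gives the stated endpoints. \qed

\subsection{Proof of Theorem \ref{t:band}}

\emph{Part (i).} At $(\theta,h)=(\Delta_g,h_0)$, each process in \eqref{e:band} is a nonnegative martingale starting at one, by \eqref{e:md}. There are at most $12\cdot4^k$ of them at level $k$, counting all strata. By Ville's inequality, the probability that any of them ever crosses its threshold is at most $\sum_k12\cdot4^k\alpha_k=\alpha/2$. By Lemma \ref{l:cons}, the probability that $h_0\notin\mc F_n$ for some $n$ is at most $\sum_n\alpha/(4n^2)<\alpha/2$.

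\emph{A deterministic bound.} Suppose $L_n(y)\le1/a$. Let $\lambda>0$ be in the support of $\nu$, let $0<\gamma<1$, and put $t=\log[1/\{(1-\gamma)\lambda\}]$. The interval $[(1-\gamma)\lambda,\lambda]$ and its reflection each have $\nu$-mass at least $\gamma/(2t\log^2t)$. Also $\log(1+x)\ge x-x^2/\{2(1-\lambda)\}$ for $|x|\le\lambda$. Restricting the integral to the interval with the sign of $\sum y_i$ gives
\begin{equation}\label{e:det}
(1-\gamma)\Big|\sum_{i\le n}y_i\Big|\le\frac{\lambda}{2(1-\lambda)}\sum_{i\le n}y_i^2+\frac1\lambda\log\frac{2t\log^2t}{\gamma a}.
\end{equation}

\emph{Part (ii).} It suffices to consider $n$ above an absolute constant. Let $M$ and $b$ refer to $I=\{1,\dots,n\}$. Take $\theta\in\mc C_{n,g}$, together with an $h\in\mc F_n$ satisfying \eqref{e:band}.

For $1\le l\le b$, Lemma \ref{l:lip}, \eqref{e:count} and the Lipschitz property of $\theta$ give
\[
\sum_{i\le n}\{D_i([u]_l)-D_i([u]_{l-1})\}^2\lesssim(1+M)n4^{-l}.
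\]
Apply \eqref{e:det} with $\gamma=1/2$ and $\lambda=2^l\{(l+\ell_n)/n\}^{1/2}$. This choice is admissible because $2^b\le n^{3/8}$, and the logarithm in \eqref{e:det} is $\lesssim l+\ell_n$. Sum over $l>k$, and use \eqref{e:count} to pass from $[u]_b$ to $u$. For $k\le b$ we obtain
\begin{equation}\label{e:links}
\sup_u\Big|\sum_{i\le n}\{D_i(u)-D_i([u]_k)\}\Big|\lesssim(1+M)\big\{2^{-k}(k+1)^{1/2}(n\ell_n)^{1/2}+n^{1/4}\big\}.
\end{equation}

At level zero, \eqref{e:det} with $\lambda=(\ell_n/n)^{1/2}$ gives $|\sum_iD_i([u]_0)|\lesssim(n\ell_n)^{1/2}$. On the other hand, $\sum_iD_i(u)$ differs from $ne_g\{\Delta_g(u)-\theta(u)\}$ by at most $3R_n(\mc F_n)+3R_n^0$. Therefore
\begin{equation}\label{e:crude}
ne_g\sup_u|\theta(u)-\Delta_g(u)|\lesssim(1+M)(n\ell_n)^{1/2}+R_n(\mc F_n)+R_n^0 .
\end{equation}
Take the supremum over $\theta$, then expectations, and apply Lemma \ref{l:main}(b).

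\emph{Part (iii).} All limits below are almost sure and uniform over accepted pairs $(\theta,h)$. By \eqref{e:crude}, $\sup_u|\theta(u)-\Delta_g(u)|\to0$. Fix $k$ and $u\in\mc U_k$. Lemma \ref{l:main}(c) and the strong law give $n^{-1}\sum_iD_i(u)^2\to e_g^2\sigma_g^2(u)$.

For any $v>e_g^2\sigma_g^2(u)/B^2$, apply \eqref{e:det} to $y=D(u)/B$ with $\lambda=\{2\ell_n/(nv)\}^{1/2}$. The logarithm is $\{1+o(1)\}\ell_n$, so
\[
(1-\gamma)\Big|\sum_{i\le n}D_i(u)\Big|\le\{1+o(1)\}B(2vn\ell_n)^{1/2}.
\]
Let $\gamma\downarrow0$ and $v\downarrow e_g^2\sigma_g^2(u)/B^2$. This gives
\begin{equation}\label{e:sharp}
\Big|\sum_{i\le n}D_i(u)\Big|\le\{e_g\sigma_g(u)+o(1)\}(2n\ell_n)^{1/2}
\end{equation}
on the finite grid $\mc U_k$. By Lemma \ref{l:lip}, $u\mapsto\psi_g(u)$ is continuous in $L^2$, so $\sigma_g$ is uniformly continuous. Using \eqref{e:links} and letting $k\to\infty$ extends \eqref{e:sharp} uniformly to all $u\le\tau$. Finally,
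\[
\sum_{i\le n}D_i(u)=\{\wh\Delta_{n,g}(u)-\theta(u)\}\sum_{i\le n}\wh\phi_i(0)+O\{R_n(\mc F_n)\}.
\]
Since $n^{-1}\sum_i\wh\phi_i(0)\to e_g$, Lemma \ref{l:main}(a) completes the proof. \qed

\section{Proof of Proposition \ref{p:low}}

Any measurable $\eta(\cdot)$ with values in $\mc H$ and $p_{11}>p_{01}$ is compatible with Assumptions \ref{a:first}--\ref{a:bound}. Given $X$, draw $G$ from the principal scores. Then draw each $T(z)$ and $C(z)$ independently with the hazards of cell $(z,S(z))$, and draw $Z$ independently.

Let the first covariate be uniform on $[0,1]$ and the others zero. Let $\eta^*$ have $\pi_1=1/2$, $p_{01}=1/3$, $p_{11}=2/3$ and all hazards equal to one. On $(1/2,1]$, always use $\eta^*$ with the event hazards of arm 1 doubled. This half contributes fixed nonzero amounts to both expectations in \eqref{e:id}.

On $[0,1/2]$ we use perturbations $\eta_\pm$ of $\eta^*$, of a fixed small size $\epsilon$, in the two unknown components. Define $\bar\eta$ by $Q_{\bar\eta}=(Q_{\eta_+}+Q_{\eta_-})/2$. Components common to $\eta_+$ and $\eta_-$ are retained by $\bar\eta$. In each case we compare $e$ and $e\mc S^\Delta(\tau)$ at $\bar\eta$ with their averages over $\eta_\pm$.

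\begin{itemize}
\item \emph{Known $\{C,T\}$.} Shift $\pi_1$, $p_{01}$ and $p_{11}$ together by $\pm\epsilon$. Then $\mc S^\Delta=0$ throughout, while $\bar p_{11}=2/3+2\epsilon^2$ and $\bar p_{01}=1/3-2\epsilon^2$. So $e(\bar p)$ differs from the average of $e$ in each stratum.
\item \emph{Known $\{e,C\}$.} Shift $\pi_1$ and the arm 1 event hazards by $\pm\epsilon$. Arm 1 survival under $\bar\eta$ averages two distinct values with the unequal weights $1/2\pm\epsilon$.
\item \emph{Known $\{\pi,e\}$.} In arm 1, shift the censoring hazards by $\pm\epsilon$ on $[0,\tau/2]$ and the event hazards by $\pm\epsilon$ afterwards. Arm 1 survival at $\tau$ under $\bar\eta$ averages two distinct values with weights proportional to $\exp(\mp\epsilon\tau/2)$.
\item \emph{Known $\{\pi,C\}$.} For $g=a,c$, shift $p_{01}$ and the arm 1 event hazards by $\pm\epsilon$. For $g=n$, shift $p_{11}$ and the arm 0 event hazards. Both $e$ and $\mc S^\Delta(\tau)$ vary with the sign, and each equals its simple average at $\bar\eta$. The average of their product differs from the product of their averages.
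\end{itemize}

In the last three cases, $e(\bar p)$ equals the average of $e$, but $e\mc S^\Delta(\tau)$ differs from its average. Let $\bar P$ use $\bar\eta$ on $[0,1/2]$, and let $\bar\Delta$ be its effect at $\tau$. Let $\Delta^*$ be the value obtained from \eqref{e:id} by using the averages over $\eta_\pm$ on that half. In all four cases $\Delta^*\ne\bar\Delta$. Put $c=|\Delta^*-\bar\Delta|/2$.

Split $[0,1/2]$ into $m$ equal bins, and use $\eta_+$ or $\eta_-$ in each bin according to independent fair signs. As $m\to\infty$, the effect under this random law tends to $\Delta^*$ in probability. Given covariates of which no two share a bin, the sample averaged over the signs has the same conditional law as under $\bar P$. For fixed $n$, the averaged law therefore tends to $\bar P^{\,n}$ in total variation.

Under $\bar P$, the interval consequently meets $[\Delta^*-c,\Delta^*+c]$ with probability at least $1-\alpha$. It also contains $\bar\Delta$ with probability at least $1-\alpha$. When both events occur, its length is at least $c$. \qed

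\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.

Cheng, C., Liu, B., Wruck, L., Li, F. and Li, F. (2023). Multiply robust estimation for causal survival analysis with treatment noncompliance. arXiv:2305.13443, revised version.

Dalal, A., Bl\"obaum, P., Kasiviswanathan, S. and Ramdas, A. (2024). Anytime-valid inference for double/debiased machine learning of causal parameters. arXiv preprint.

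Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14.

D\'iaz, I. (2019). Statistical inference for data-adaptive doubly robust estimators with survival outcomes. \emph{Stat. Med.} 38.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{J. R. Stat. Soc. B} 79.

Fan, K. (1972). A minimax inequality and applications. In \emph{Inequalities III}. Academic Press.

Fieller, E. C. (1954). Some problems in interval estimation. \emph{J. R. Stat. Soc. B} 16.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

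Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. \emph{J. R. Stat. Soc. B} 84.

Jones, W. S. et al. (2021). Comparative effectiveness of aspirin dosing in cardiovascular disease. \emph{N. Engl. J. Med.} 384.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci. USA} 119.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.

Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform. Theory} 70.

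Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vovk, V. (2007). Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. arXiv:cs/0505083.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024a). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52.

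Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024b). Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.} 1.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119.
\par}

\end{document}
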